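# THE SQUARE-ROOT SPECTRAL GAP GOVERNS NONLINEAR COLLAPSE IN LONG-CONTEXT CAUSAL ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal self-attention has collapsed states, in which every token sits at one eigenvector of the value matrix. Recent work bounds single Fourier modes of the linearization at such a state, in a continuum model with real value spectrum. We determine the stability of the nonlinear softmax system with finitely many tokens and an arbitrary real value matrix. Let $\lambda$ be the eigenvalue at the collapsed state, and let $\rho$ be the maximum of $(\operatorname{Re}\sqrt\mu)^2$ over the remaining eigenvalues $\mu$. Collapse is exponentially stable, uniformly in the context length $L$, if and only if $\rho<\lambda$, and we find the exact order of decay. If $\lambda$ is positive and has the strictly largest real part but $\rho>\lambda$, the Jacobian has a spectral gap independent of $L$. Nevertheless, moving one token by $L^{1-\rho/\lambda}$, times an explicit power of $\log L$, causes a deviation of order one. This threshold is sharp up to constants. Stability that is also uniform in the temperature and the scores holds if and only if $\max|\mu|<\lambda$. For layer-dependent weights, we prove that uniform decay of the Fourier modes is equivalent to length-uniform nonlinear stability.

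## 1 INTRODUCTION

The tokens in a deep attention network can be modeled as interacting particles on a sphere, with depth as time (Geshkovski et al., 2023). Under a causal mask, the particles often collapse to a direction selected by the value matrix $V$ (Karagodin et al., 2024; Abella et al., 2025).

Anonymous (2027) studies this collapse by Fourier analysis in logarithmic token position. The main result of that paper bounds each mode of the linearized continuum equation, for three classes of value matrices with real spectrum. It does not treat general perturbations, nonlinear terms, finite sequences or complex eigenvalues. At a fixed sequence length, the Jacobian does give nonlinear stability, but with constants that may deteriorate as the context grows. We therefore ask:

> *For which value matrices is collapse stable uniformly in the context length, and how fast is stability lost for the others?*

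### 1.1 Our Main Contributions

- We prove that uniform decay of the Fourier modes is necessary and sufficient for length-uniform nonlinear stability. The weights may be any bounded measurable functions of depth (Theorem 4.1).
- For constant $V$, our main result identifies the criterion as a gap between the *square roots* of the eigenvalues, and gives matching upper and lower bounds on the decay (Theorem 4.2(i)).
- When the ordinary gap is positive but the square-root gap is negative, we determine the worst nonlinear deviation up to constants, for all lengths and perturbation sizes (Theorem 4.2(ii)).
- We find the exact criterion for stability that is also uniform in the temperature (Theorem 4.3).

**Organization.** Section 2 sets up the dynamics near collapse. Section 3 gives a log-depth representation that is exact at finite length. Section 4 states the theorems, and Section 5 solves an example. Appendix A discusses earlier work, and Appendix B contains the proofs.

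## 2 MEAN- AND COVARIANCE-DRIVEN TERMS NEAR A COLLAPSED STATE

**Causal attention.** Let $d\ge2$ and $\beta\ge0$. Let the value matrix $V(t)$ and the query–key matrix $T(t)$ be real, measurable and bounded, and put $b=\beta\sup_t\|T(t)\|$. The tokens $x_1,\dots,x_L\in\mathbb S^{d-1}$ solve

$$\partial_tx_\ell=\mathsf P_{x_\ell}(Vm_\ell),\qquad m_\ell=\sum_{j\le\ell}a_{\ell j}x_j,\qquad a_{\ell j}=\frac{e^{\beta x_\ell^\top Tx_j}}{\sum_{k\le\ell}e^{\beta x_\ell^\top Tx_k}},\tag{1}$$

where $\mathsf P_x=I-xx^\top$. The *truncated model* of Anonymous (2027) takes $m_\ell=\bar x_\ell+\beta\Sigma_\ell T^\top x_\ell$ instead, where $\bar x_\ell$ and $\Sigma_\ell$ are the mean and covariance of $x_1,\dots,x_\ell$. Theorems 4.1 and 4.2 hold for both models.

**Collapsed solutions.** If $\dot u=\mathsf P_u(Vu)$ on the sphere, then $x_\ell\equiv u$ is a solution. Let the columns of $E(0)$ be an orthonormal basis of $u(0)^\perp$, and let $\dot E=-u\dot u^\top E$. This preserves $u^\top E=0$ and $E^\top E=I$. Define

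$$\lambda=u^\top Vu,\qquad B=E^\top VE,\qquad y_\ell=E^\top x_\ell,\qquad \eta_\ell=\max_{j\le\ell}|x_j-u|.\tag{2}$$

Since $|y_\ell|^2=|x_\ell-u|^2-\frac14|x_\ell-u|^4$,

$$|y_\ell|\le|x_\ell-u|\le2|y_\ell|\qquad\text{whenever }|x_\ell-u|\le1.\tag{3}$$

Every $y_\ell$ with $|y_\ell|\le\frac12$ comes from such a point.

**Decomposition.** Write $(\mathcal Ay)_\ell=\ell^{-1}\sum_{j\le\ell}y_j$, and let $B$ act on each token separately. Lemma B.1 shows that

$$\partial_ty=(B\mathcal A-\lambda)y+N,\qquad |N_\ell|\le(3+b)\|V\|\,\eta_\ell^2.\tag{4}$$

The covariance term is part of $N$. The bound on $N_\ell$ involves only the first $\ell$ tokens, which is essential for the sharp threshold.

**Definition 2.1.** A number $\kappa>0$ is a *length-uniform rate* for $u$ if there are $\varepsilon_0,C>0$ such that, for all $L$, all $t\ge t_0\ge0$ and all solutions,

$$\eta_L(t_0)\le\varepsilon_0\quad\Longrightarrow\quad\eta_L(t)\le Ce^{-\kappa(t-t_0)}\eta_L(t_0).\tag{5}$$

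Constants, including those in the two-sided comparison $\asymp$, may depend on $d,V,u,b$ and on fixed exponents. They never depend on $L$, $t$ or the size of the perturbation.

## 3 LOG-DEPTH REPRESENTATION AT FINITE CONTEXT LENGTH

In the continuum, prefix averaging is an exponential mixture of shifts in logarithmic position. For sequences, the role of the shift is played by the Euler means

$$(S_ry)_\ell=\mathbb E\,y_{1+\operatorname{Bin}(\ell-1,e^{-r})},\qquad r\ge0.$$

They are contractions in the supremum norm, and binomial thinning gives $S_rS_{r'}=S_{r+r'}$. The identity $\int_0^1\binom nks^k(1-s)^{n-k}ds=1/(n+1)$ gives the case $k=1$ of the classical formula (Hardy, 1949, Ch. XI)

$$\mathcal A^k=\int_0^\infty\frac{r^{k-1}e^{-r}}{(k-1)!}\,S_r\,dr,\qquad k\ge1.\tag{6}$$

The other cases follow by convolution.

Let $U(t,t_0)$ be the propagator of $\partial_ty=(B\mathcal A-\lambda)y$ on infinite sequences. It is lower triangular, so it contains the propagator for every finite $L$. We write $\|y\|_\gamma=\sup_\ell\ell^{-\gamma}|y_\ell|$ and use the same symbol for the operator norm.

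The Fourier mode of frequency $\xi\in\mathbb R$ has propagator $\Phi_\xi$, where

$$\partial_t\Phi_\xi(t,t_0)=\Big(\frac{B(t)}{1-i\xi}-\lambda(t)\Big)\Phi_\xi(t,t_0),\qquad\Phi_\xi(t_0,t_0)=I.\tag{7}$$

For constant $u$, this is the mode equation of Anonymous (2027). Lemma B.2 proves that

$$\sup_\xi\|\Phi_\xi(t,t_0)\|\le\|U(t,t_0)\|_0\le C(1+t-t_0)\sup_\xi\|\Phi_\xi(t,t_0)\|.\tag{8}$$

## 4 EFFECTS OF THE VALUE SPECTRUM ON NONLINEAR COLLAPSE

### 4.1 Fourier Modes and Nonlinear Stability

**Theorem 4.1 (The modes decide stability).** *Let $u$ be any collapsed solution and let $\kappa>0$. If*

$$\sup_\xi\|\Phi_\xi(t,t_0)\|\le Ce^{-\kappa(t-t_0)}\qquad(t\ge t_0\ge0),\tag{9}$$

*then every $\kappa'\in(0,\kappa)$ is a length-uniform rate. Conversely, if $\kappa$ is a length-uniform rate, then (9) holds.*

The matrices $V(t)$ need not share an eigenvector. Because (5) is independent of $L$, it also bounds the support of every weak limit of the empirical token measures. No monokinetic assumption is needed for this.

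### 4.2 The Square-Root Gap

Now let $V$ be constant, and let $u\equiv\hat e$ with $V\hat e=\lambda\hat e$. The matrix $T$ may still vary. The eigenvalues $\mu$ of $B$ are those of $V$ with one copy of $\lambda$ removed. Let $n_\mu$ be the size of the largest Jordan block of $B$ at $\mu$, and set

$$\rho_\mu=(\operatorname{Re}\sqrt\mu)^2=\frac{\operatorname{Re}\mu+|\mu|}2,\qquad p_\mu=\begin{cases}n_\mu/2-1/4,&\mu\in(-\infty,0),\\ n_\mu-1,&\text{otherwise.}\end{cases}\tag{10}$$

Put $\rho=\max_\mu\rho_\mu$ and $p=\max\{p_\mu:\rho_\mu=\rho\}$.

By (4), the Jacobian at length $L$ has eigenvalues $\mu/\ell-\lambda$ for $\ell\le L$. Their real parts are negative and bounded away from zero, uniformly in $L$, exactly when

$$\lambda>0\quad\text{and}\quad\operatorname{Re}\mu<\lambda\ \text{ for all }\mu.\tag{11}$$

We measure the worst nonlinear deviation by

$$D_L(t,\varepsilon)=\sup\{\eta_L(t):\eta_L(0)\le\varepsilon\}.$$

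**Theorem 4.2 (Sharp criterion, decay and threshold).**

*(i) A length-uniform rate exists if and only if $\rho<\lambda$. In that case there is $\varepsilon_0>0$ such that, for all $t\ge0$ and $0<\varepsilon\le\varepsilon_0$,*

$$\sup_LD_L(t,\varepsilon)\asymp\varepsilon\,(1+t)^pe^{-(\lambda-\rho)t}.\tag{12}$$

*(ii) Suppose that (11) holds and $\rho>\lambda$. Then, for all $L\ge1$ and $0<\varepsilon\le1$,*

$$\sup_{t\ge0}D_L(t,\varepsilon)\asymp\min\Big\{1,\ \varepsilon\,L^{\rho/\lambda-1}(1+\log L)^{p-1/2}\Big\}.\tag{13}$$

*The lower bound is attained by moving a single token.*

*(iii) Suppose that (11) holds and $\rho=\lambda$. Then $\sup_tD_L(t,\varepsilon)\le C_\gamma\varepsilon L^\gamma$ for every $\gamma>0$.*

For the three classes treated by Anonymous (2027), we obtain the following.

- **Symmetric value matrix (their Theorem B.9).** Let $\lambda=\lambda_1>\max(\lambda_2,0)$, with the eigenvalues in decreasing order. The nonlinear decay has exact order $e^{-(\lambda_1-\lambda_2)t}$ if $\lambda_2>0$, and $(1+t)^{1/4}e^{-\lambda_1t}$ if $\lambda_2<0$. In the second case each single mode is bounded by $e^{-\lambda_1t}$, but general perturbations are not.
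- **Single Jordan block (their Theorem B.10).** For $V=J_d(\lambda)$ with $\lambda>0$, Lemma B.4 gives $\|U(t,0)\|_0\asymp(1+t)^{d-2}$. Their polynomial factor therefore bounds all linearized perturbations and is attained. There is no length-uniform rate.
- **Time-dependent value matrix (their Theorem B.11).** Suppose $V(t)$ is bounded, has a fixed real Jordan basis, and has leading eigenvalue at least $\lambda_*>0$ and gap at least $\gamma_0>0$. Their estimate, applied from each starting time, gives (9) for every $\kappa<\min(\lambda_*,\gamma_0)$. By Theorem 4.1, every such $\kappa>0$ is a length-uniform nonlinear rate.

### 4.3 Uniformity in the Temperature

The linearization does not depend on $\beta$, but the constants in (5) may. They can be chosen independently of $\beta$ only under a stronger spectral condition.

**Theorem 4.3 (Temperature-uniform stability).** *Consider exact softmax attention with constant $V$ and $u\equiv\hat e$. If $0<\kappa<\lambda-\max|\mu|$, then (5) holds with constants independent of $L$, $\beta$ and $T$. Conversely, there is a constant matrix $T$ with the following property: if (5) holds for some $\kappa>0$ with constants independent of $L$ and $\beta$, then $\kappa\le\lambda-\max|\mu|$.*

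For $\lambda>0$, the three criteria define nested regions for the eigenvalues $\mu$.

| Property | Condition on every $\mu$ | Region |
|---|---|---|
| Exponential stability at each fixed $L$ | $\operatorname{Re}\mu<\lambda$ | half-plane |
| Uniform in $L$ | $\operatorname{Re}\sqrt\mu<\sqrt\lambda$ | interior of a parabola |
| Uniform in $L,\beta,T$ | $\lvert\mu\rvert<\lambda$ | disk |

## 5 AN EXPLICIT EXAMPLE

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $V(a,z)=(a,3iz)$ and $\hat e=(1,0)$. This matrix is normal, and every Jacobian eigenvalue has real part $-1$ at every length. However, $\rho=3/2$. By (13), a perturbation of order $\sqrt{(\log L)/L}$ can grow to order one, at any fixed temperature. At $\beta=0$ the growth can be followed far from $\hat e$.

**Proposition 5.1 (Logarithmic spiral).** *Let $\beta=0$, let $\varepsilon>0$, and define*

$$x^*_\ell(t)=\frac{\big(1,\ \varepsilon e^{(1+3i)t/2}\,\ell^{\,i}\big)}{\sqrt{1+\varepsilon^2e^t}}.$$

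*The solution of (1) with $x_\ell(0)=x_\ell^*(0)$ satisfies $x_\ell(t)-x^*_\ell(t)\to0$ as $\ell\to\infty$, for every $t$.*

Tokens that all start arbitrarily close to $\hat e$ can thus become almost orthogonal to it. The mean-driven term alone causes this, since the covariance term vanishes at $\beta=0$.

## 6 CONCLUSION AND LIMITATIONS

In long contexts, the stability of collapse is governed by the square-root gap. When this gap is positive, we have the exact order of nonlinear decay. When it is negative and (11) holds, the tolerated perturbation shrinks polynomially in $L$, with an exact exponent and logarithmic correction.

**Limitation.** The theorems concern worst-case perturbations of collapsed states, for one head in continuous depth. They do not classify the limits of arbitrary initial data. On the boundary $\rho=\lambda$ we rule out length-uniform exponential stability, but we determine the amplification only up to a factor $L^{o(1)}$.

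## REFERENCES

Á. Rodríguez Abella, J. P. Silvestre, and P. Tabuada. Consensus is all you get: The role of attention in transformers. *ICML*, 2025.

Anonymous. Mean–covariance competition governs collapse and multi-cluster states in causal attention dynamics. Submitted to *ICLR*, 2027.

C. Batty, A. Gomilko, and Y. Tomilov. The theory of Besov functional calculus: developments and applications to semigroups. arXiv:1910.06369, 2019.

B. D. Chowdhury. Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123, 2026.

DLMF. *NIST Digital Library of Mathematical Functions*, §§10.17 and 10.40.

M. Duerinckx, B. Geshkovski, and S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. arXiv:2312.10794, 2023.

G. H. Hardy. *Divergent Series*. Oxford, 1949.

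N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

G. Leibowitz. Spectra of discrete Cesàro operators. *Tamkang J. Math.*, 3, 1972.

H. Li. Transient reserves, sink dampers, and the failure of eigenvalue reasoning in the attention propagator. arXiv:2607.09279, 2026.

T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

D. H. Sattinger. On the stability of waves of nonlinear parabolic systems. *Adv. Math.*, 22, 1976.

D. Swaroop and J. K. Hedrick. String stability of interconnected systems. *IEEE Trans. Automat. Control*, 41, 1996.

L. N. Trefethen, A. E. Trefethen, S. C. Reddy, and T. A. Driscoll. Hydrodynamic stability without eigenvalues. *Science*, 261, 1993.

J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

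# APPENDIX

## A RELATED WORKS

**Clustering in causal attention.** Karagodin et al. (2024) prove almost-sure collapse for $V=I$ and state conjectures for other value matrices. Abella et al. (2025) prove convergence from a hemisphere for symmetric value matrices. Nguyen et al. (2026) obtain two-cluster results for symmetric $V$ under a block condition on the scores. Yi (2026) disproves the general two-cluster conjecture, using the triangular Jacobian to certify stable equilibria at fixed length.

**Prefix averaging.** The closest work is Anonymous (2027). The mean–covariance decomposition, the temperature-independent linearization and the multiplier $(1-i\xi)^{-1}$ come from there. Chowdhury (2026) studies position bias through powers of the Cesàro matrix $\mathcal A$. Duerinckx et al. (2026) solve a continuum linear-response equation for causal attention with Bessel functions. Their kernel is the positive scalar case of the kernel $K_t$ below. The spectral disk of the Cesàro operator, which underlies our parabola, is classical (Leibowitz, 1972). The $t^{1/4}$ growth of the scalar oscillatory kernel is known in semigroup theory (see Batty et al., 2019, §5).

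**Transient growth.** Li (2026) argues that eigenvalues are a poor guide to non-normal attention matrices. Amplification along a stable cascade is the subject of string stability (Swaroop & Hedrick, 1996). Shrinking nonlinear thresholds are familiar in fluid mechanics (Trefethen et al., 1993). Our weights $\ell^\gamma$ are exponential in log-position, following the weighted-norm method of Sattinger (1976).

**Our contribution relative to prior work.** We know of no earlier necessary and sufficient condition for length-uniform nonlinear stability in causal attention with a general value matrix. The same holds for the temperature-uniform criterion and the two-sided estimates (12) and (13).

## B MAIN THEORY

Operator norms are taken over complex sequences. For our real operators, restricting to real sequences changes them by at most a factor of two. Finite sequences are extended by zero.

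### B.1 The nonlinear remainder

**Lemma B.1.** *Both models satisfy (4). Exact softmax also satisfies*

$$\partial_ty_\ell=B\sum_{j\le\ell}a_{\ell j}y_j-\lambda y_\ell+N'_\ell,\qquad|N'_\ell|\le3\|V\|\eta_\ell^2.\tag{14}$$

*Proof.* Using $E^\top\dot u=E^\top Vu$ and $I=EE^\top+uu^\top$, we compute

$$\partial_ty_\ell=BE^\top m_\ell+\big(u\cdot(m_\ell-x_\ell)\big)E^\top Vu-(x_\ell\cdot Vm_\ell)y_\ell.$$

Suppose $m_\ell$ is any convex combination of $x_1,\dots,x_\ell$. Since $u\cdot x_j\in[1-\eta_\ell^2/2,1]$, the middle term has norm at most $\|V\|\eta_\ell^2/2$. Also $|x_\ell\cdot Vm_\ell-\lambda|\le2\|V\|\eta_\ell$. This proves (14), and proves (4) when $m_\ell=\bar x_\ell$.

It remains to show that $|m_\ell-\bar x_\ell|\le b\eta_\ell^2$, because replacing $m_\ell$ by $\bar x_\ell$ then changes the velocity by at most $b\|V\|\eta_\ell^2$. Every probability law on $x_1,\dots,x_\ell$ has covariance of norm at most $\eta_\ell^2$. This settles the truncated model. For softmax, $\partial_\beta m_\ell$ is such a covariance applied to $T^\top x_\ell$, and we integrate from $\beta=0$. □

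### B.2 From Fourier modes to all perturbations

Fix $t\ge t_0$, and put $\tau=\int_{t_0}^t\|B\|$ and $\Lambda=\int_{t_0}^t\lambda$. The propagator of $\dot v=zB(t)v$ has a Dyson series $I+\sum_{k\ge1}W_kz^k$ with $\|W_k\|\le\tau^k/k!$. Set

$$K(r)=e^{-r}\sum_{k\ge1}W_k\frac{r^{k-1}}{(k-1)!}.$$

Since $\mathcal A$ commutes with each $B(t)$, formula (6) gives

$$e^\Lambda U(t,t_0)=I+\int_0^\infty K(r)S_r\,dr,\qquad e^\Lambda\Phi_\xi(t,t_0)=I+\int_0^\infty K(r)e^{i\xi r}dr.\tag{15}$$

**Lemma B.2.** *We have $e^\Lambda\|U(t,t_0)\|_0\asymp1+\|K\|_{L^1}$, with constants depending only on $d$. Moreover, (8) holds.*

*Proof.* The upper bound by $1+\|K\|_{L^1}$ follows from (15).

For the lower bounds, let $Y:[0,\infty)\to\mathbb C^{d-1}$ be continuous with $|Y|\le1$, and put $y_j=Y(\log(L/j))$ for $j\le L$. The law of large numbers gives $(S_ry)_L\to Y(r)$ as $L\to\infty$. By dominated convergence,

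$$e^\Lambda\|U(t,t_0)\|_0\ge\Big|Y(0)+\int_0^\infty K(r)Y(r)\,dr\Big|.$$

The supremum over $Y$ is at least the total variation of each entry of $I\delta_0+K\,dr$. This proves the first claim. Taking $Y=e^{i\xi r}v$ proves the left inequality in (8).

Let $M=e^\Lambda\sup_\xi\|\Phi_\xi\|$. Letting $\xi\to\infty$ shows that $M\ge1$. The Fourier transform of $K$ has norm at most $2M$ everywhere. For $|\xi|\ge1+\tau$, its norm is at most $e^{\tau/|\xi|}-1\le2\tau/|\xi|$. Plancherel's theorem gives $\|K\|_{L^2}\le CM\sqrt{1+\tau}$, so $\int_0^{4\tau}\|K\|\le CM(1+\tau)$. Finally, the series gives $\int_0^\infty e^{r/2}\|K\|\,dr\le e^{2\tau}$, so $\int_{4\tau}^\infty\|K\|\le1$. As $\tau\le C(t-t_0)$, the right inequality in (8) follows. □

**Lemma B.3.** *Let $\gamma\ge0$ and $0<\kappa'<\kappa$. Suppose that $\|U(t,t_0)\|_\gamma\le C_0e^{-\kappa(t-t_0)}$ for all $t\ge t_0$. Then there is $\delta>0$ such that $L^\gamma\eta_L(t_0)\le\delta$ implies*

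$$\eta_L(t)\le2C_0L^\gamma e^{-\kappa'(t-t_0)}\eta_L(t_0).$$

*Proof.* As long as $\eta_L\le\delta'\le1$, (3) gives $\eta_\ell\le2\ell^\gamma\|y\|_\gamma$. Hence (4) gives $\|N\|_\gamma\le C\delta'\|y\|_\gamma$. By Duhamel's formula and Grönwall's inequality,

$$\|y(t)\|_\gamma\le C_0e^{-(\kappa-CC_0\delta')(t-t_0)}\eta_L(t_0).$$

Choose $\delta'$ with $CC_0\delta'\le\kappa-\kappa'$, and put $\delta=\delta'/(4C_0)$. The resulting bound keeps $\eta_L\le\delta'/2$, so by continuity it holds for all $t\ge t_0$. □

**Proof of Theorem 4.1.** By (8), condition (9) gives exponential decay of $\|U\|_0$ at every rate below $\kappa$. Now apply Lemma B.3 with $\gamma=0$.

Conversely, assume (5). Fix $L,t,t_0$ and a real sequence $v$, and take $y(t_0)=\varepsilon v$. By (4), $y(t)=\varepsilon U(t,t_0)v+O(\varepsilon^2)$ on the first $L$ entries. Letting $\varepsilon\to0$ and taking the supremum over $L$ and $v$ gives $\|U(t,t_0)\|_0\le Ce^{-\kappa(t-t_0)}$. Then (8) gives (9). □

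### B.3 The kernel for a constant value matrix

Let $V$ be constant and $u\equiv\hat e$, and write $U(t)=U(t,0)$. For integers $\nu\ge-1$, define the entire functions

$$F_\nu(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j+\nu+1)}=z^{-\nu/2}I_\nu(2\sqrt z),\qquad F_\nu'=F_{\nu+1}.$$

The kernel in (15) is $K_t(r)=r^{-1}e^{-r}F_{-1}(trB)$. We also use $H_t(r)=e^{-r}F_0(trB)$. The series give

$$\|K_t(r)\|+\|H_t(r)\|\le(1+t\|B\|)\,e^{2\sqrt{tr\|B\|}-r}.\tag{16}$$

By the Jordan decomposition, every entire $f$ satisfies $f(B)=\sum_\mu\sum_{k<n_\mu}f^{(k)}(\mu)Z_{\mu k}$, with fixed linearly independent matrices $Z_{\mu k}$. The norm of any combination of these matrices is therefore comparable to the sum of the moduli of its coefficients. For our kernels the coefficients are

$$K_t^{\mu,k}(r)=e^{-r}t^kr^{k-1}F_{k-1}(\mu tr),\qquad H_t^{\mu,k}(r)=e^{-r}(tr)^kF_k(\mu tr).$$

We use the standard Bessel asymptotics (DLMF). As $x\to+\infty$, with $\mu\notin(-\infty,0]$ fixed,

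$$\begin{aligned}F_\nu(\mu x)&=\frac{e^{2\sqrt{\mu x}}}{2\sqrt\pi\,(\mu x)^{\nu/2+1/4}}\big(1+O(x^{-1/2})\big),\\ F_\nu(-x)&=\frac{\cos(2\sqrt x-\nu\pi/2-\pi/4)+O(x^{-1/2})}{\sqrt\pi\,x^{\nu/2+1/4}}.\end{aligned}\tag{17}$$

Consequently, for $\mu\ne0$ and $tr\ge1$,

$$|K_t^{\mu,k}(r)|\le Ct^{\frac k2+\frac14}r^{\frac k2-\frac34}e^{2\sqrt{\rho_\mu tr}-r},\qquad|H_t^{\mu,k}(r)|\le C(tr)^{\frac k2-\frac14}e^{2\sqrt{\rho_\mu tr}-r}.\tag{18}$$

If $\rho_\mu>0$, the reverse bounds also hold once $tr$ exceeds a constant $x_0\ge1$.

**Lemma B.4.** *For all $t\ge0$, $1+\|K_t\|_{L^1}\asymp(1+t)^pe^{\rho t}$. Hence $\|U(t)\|_0\asymp(1+t)^pe^{(\rho-\lambda)t}$.*

*Proof.* For bounded $t$ both sides are comparable to $1$, so let $t$ be large. By (16), the region $tr\le x_0$ contributes $O(1)$. There are three cases for the coefficients.

If $\rho_\mu>0$, the substitution $r=v^2$ in (18) gives

$$\|K_t^{\mu,k}\|_{L^1}\asymp t^{\frac k2+\frac14}e^{\rho_\mu t}\int_{\sqrt{x_0/t}}^\infty v^{k-\frac12}e^{-(v-\sqrt{\rho_\mu t})^2}dv\asymp t^ke^{\rho_\mu t}.$$

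If $\mu<0$, then (18) gives $\|K_t^{\mu,k}\|_{L^1}\le Ct^{k/2+1/4}$. The matching lower bound follows from (17) on $1\le r\le2$, where the integral of the absolute value of the cosine stays bounded below.

If $\mu=0$, then $K_t^{0,0}=0$, and $\|K_t^{0,k}\|_{L^1}=t^k$ for $k\ge1$.

Summing over $\mu$ and $k<n_\mu$ proves the first claim. Lemma B.2 gives the second. □

**Proof of Theorem 4.2(i).** By Lemma B.4, (8) and Theorem 4.1, a length-uniform rate exists exactly when $\kappa:=\lambda-\rho>0$.

In that case, put $G(t)=(1+t)^pe^{-\kappa t}$. If $\eta_L(0)\le\varepsilon$ and $\varepsilon$ is small, Theorem 4.1 gives $\eta_L(t)\le C\varepsilon e^{-2\kappa t/3}$. On the first $L$ entries we therefore have

$$\|y(t)-U(t)y(0)\|_0\le C\varepsilon^2\int_0^tG(t-s)e^{-4\kappa s/3}ds\le C\varepsilon^2G(t).$$

With Lemma B.4 and (3), this proves the upper bound in (12).

For the lower bound, choose $L$ and a real $v$ with $\|v\|_0\le1$ and $|(U(t)v)_L|\ge cG(t)$. Start from $y(0)=\varepsilon v/2$. Then $\eta_L(t)\ge(c\varepsilon/2-C\varepsilon^2)G(t)$, which suffices for small $\varepsilon_0$. □

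### B.4 Sharp amplification outside the parabola

Assume (11) throughout this subsection. Each matrix $B/(k+1)-\lambda$ has its spectrum in the open left half-plane, and $\|B\|/(k+1)\le\lambda/2$ for all large $k$. Hence

$$\|e^{t(B/(k+1)-\lambda)}\|\le Ce^{-ct}\qquad\text{uniformly in }k\ge0.\tag{19}$$

Let $\Delta$ be the forward difference. Newton's formula $y_{n+1}=\sum_k\binom nk\Delta^ky_1$ and the factorial moments of the binomial law give

$$(S_ry)_{n+1}=\sum_{k=0}^n\binom nke^{-kr}\Delta^ky_1.\tag{20}$$

In particular, the sequence $y_{n+1}=\binom nk$ is an eigenvector of $\mathcal A$ with eigenvalue $1/(k+1)$.

**Lemma B.5 (Weighted decay).** *If $\gamma>0$ and $\rho/(1+\gamma)<\lambda$, then $\|U(t)\|_\gamma\le Ce^{-ct}$ for some $c>0$.*

*Proof.* Let $\|y\|_\gamma\le1$ and $q=\lceil\gamma\rceil$, and write

$$y_{n+1}=\sum_{k<q}\binom nk\Delta^ky_1+\tilde y_{n+1}.$$

Each term of the sum has bounded $\|\cdot\|_\gamma$ norm, since $k<\gamma$. Under $U(t)$ it decays exponentially by (19).

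The remainder vanishes for $n<q$. It therefore satisfies $|\tilde y_\ell|\le C\phi_\ell$, where $\phi_{n+1}=\binom nq^{\gamma/q}$. Since $\gamma/q\le1$, Jensen's inequality gives $S_r\phi\le e^{-\gamma r}\phi$. A change of variables gives

$$\int_0^\infty\|K_t(r)\|e^{-\gamma r}dr=\|K_{t/(1+\gamma)}\|_{L^1}.$$

By (15) and Lemma B.4, $\|U(t)\tilde y\|_\gamma\le C(1+t)^pe^{(\rho/(1+\gamma)-\lambda)t}$. □

For $\rho>\lambda$, set $\alpha=\rho/\lambda-1$ and $w_\ell=\ell^\alpha(1+\log\ell)^{p-1/2}$. Then $c\le w_j\le Cw_\ell$ for $j\le\ell$.

**Lemma B.6 (Upper bound on the linear peak).** *If $\rho>\lambda$, then $|(U(t)y)_\ell|\le Cw_\ell\|y\|_0$ for all $t$ and $\ell$.*

*Proof.* We first show that, for all $r>0$,

$$\sup_{t\ge0}e^{-\lambda t}\big(\|K_t(r)\|+\|H_t(r)\|\big)\le C(1+r)^{p-1/2}e^{\alpha r}.\tag{21}$$

The right side is bounded below, so (16) handles the cases $r\le1$ and $tr\le1$. Let $r\ge1$ and $tr\ge1$. Coefficients with $\rho_\mu=0$ contribute at most a polynomial in $(t,r)$ times $e^{-r-\lambda t}$, which is bounded. For $\rho_\mu>0$, use (18) and the identity

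$$2\sqrt{\rho_\mu tr}-r-\lambda t=(\rho_\mu/\lambda-1)r-\big(\sqrt{\lambda t}-\sqrt{\rho_\mu r/\lambda}\big)^2.$$

If $t$ is within a factor $4$ of $\rho_\mu r/\lambda^2$, both prefactors in (18) are $O(r^{k-1/2})$. Otherwise the square is at least $c(t+r)$, and its exponential absorbs the prefactors. The contribution is thus at most $Cr^{k-1/2}e^{(\rho_\mu/\lambda-1)r}$. Since $k\le p$ whenever $\rho_\mu=\rho$, this proves (21).

The case $\ell=1$ of the lemma follows from (19). Let $\ell\ge2$, $\|y\|_0\le1$ and $R=\log\ell$. By (15) and (20),

$$(U(t)y)_\ell=e^{-\lambda t}y_\ell+\int_0^Re^{-\lambda t}K_t(r)(S_ry)_\ell\,dr+\sum_{k<\ell}\binom{\ell-1}k\Psi_k(t)\Delta^ky_1,$$

where $\Psi_k(t)=e^{-\lambda t}\int_R^\infty K_t(r)e^{-kr}dr$. The first two terms are $O(w_\ell)$ by (21).

The tails $\Psi_k$ require cancellation. The series show that $K_t=e^{-r}\partial_rF_0(trB)$ and $\partial_tK_t=BH_t$. Integration by parts gives

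$$\int_R^\infty K_te^{-kr}dr=-e^{-kR}H_t(R)+(k+1)\int_R^\infty H_te^{-kr}dr.$$

It follows that

$$\Psi_k'=\Big(\frac B{k+1}-\lambda\Big)\Psi_k+\frac B{k+1}\,\ell^{-k}e^{-\lambda t}H_t(R),\qquad\Psi_k(0)=0.$$

By (19) and (21), $\|\Psi_k(t)\|\le C\ell^{-k}w_\ell$, uniformly in $k$ and $t$. Finally, $|\Delta^ky_1|\le2^k$ and $\sum_k\binom{\ell-1}k(2/\ell)^k\le e^2$. □

**Lemma B.7 (One token attains the peak).** *If $\rho>\lambda$, then for every $L$ there are $t\ge0$ and a real sequence $y$, supported on one token, such that $\|y\|_0=1$ and $|(U(t)y)_L|\ge cw_L$.*

*Proof.* For bounded $L$, take $t=0$ and move token $L$. For large $L$, fix an integer $q>\alpha$ and put

$$n=L-1\ge2q,\qquad R=\log n,\qquad t=\rho R/\lambda^2.$$

If $y$ equals $v$ at position $q+1$ and vanishes elsewhere, then $(U(t)y)_L=M_nv$, where

$$M_n=e^{-\lambda t}\int_0^\infty K_t(r)g_n(r)\,dr,\qquad g_n(r)=\binom nqe^{-qr}(1-e^{-r})^{n-q}.$$

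Choose $\mu$ with $\rho_\mu=\rho$ and $n_\mu=p+1$. The coefficient of $Z_{\mu p}$ in $M_n$ is $\int f_ng_n$, where $f_n=e^{-\lambda t}K_t^{\mu,p}$. Put $\zeta=\sqrt{\mu\rho}/\lambda$, so that $\operatorname{Re}\zeta=1+\alpha$. By (17), $|f_n(R)|\asymp w_L$. For fixed $h\in\mathbb R$, as $n\to\infty$,

$$\frac{f_n(R+h)}{f_n(R)}\to e^{(\zeta-1)h},\qquad g_n(R+h)\to\frac{e^{-qh-e^{-h}}}{q!}.$$

By (21), for $h>-R$ the product of these two quantities has modulus at most

$$C(1+|h|)^{|p-1/2|}\,e^{(\alpha-q)h-e^{-h}/2},$$

which is integrable on $\mathbb R$. Dominated convergence yields

$$\frac1{f_n(R)}\int_0^\infty f_ng_n\,dr\to\frac{\Gamma(q+1-\zeta)}{q!}\ne0.$$

Hence $\|M_n\|\ge cw_L$ for large $L$. Since $M_n$ is real, a real unit vector $v$ attains its norm. □

**Proof of Theorem 4.2(ii).** By Lemma B.6, choose $C_0$ such that $C_0w_\ell\ge1$ and $|(U(t)y)_j|\le C_0w_\ell\|y\|_0$ for all $j\le\ell$. Suppose first that $\eta_L(0)\le\varepsilon$ and $\varepsilon w_L\le\delta$, where $\delta$ is a small constant.

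Consider a time interval starting at $0$ on which $\eta_\ell\le4C_0\varepsilon w_\ell$ for all $\ell\le L$. For small $\delta$, (3) applies on this interval. Put $\gamma=3\alpha/2$. Since $\gamma<2\alpha$, (4) gives

$$|N_j|\le C\varepsilon^2w_j^2\le C\varepsilon^2w_\ell^2\,(j/\ell)^\gamma\qquad(j\le\ell).$$

Since $\gamma>\alpha$, Lemma B.5 applies. Using it in Duhamel's formula for the first $\ell$ tokens, we obtain

$$|y_j(t)-(U(t)y(0))_j|\le C_1\varepsilon^2w_\ell^2\qquad(j\le\ell).\tag{22}$$

As $\varepsilon w_\ell\le C\delta$, for small $\delta$ this gives

$$\eta_\ell\le2C_0\varepsilon w_\ell+2C_1\varepsilon^2w_\ell^2\le3C_0\varepsilon w_\ell.$$

By continuity, this bound and (22) hold for all $t$. This is the upper bound in (13).

For the lower bound, start from $\varepsilon/2$ times the sequence in Lemma B.7. At the time given there, (22) yields $\eta_L\ge c\varepsilon w_L/2-C_1\varepsilon^2w_L^2$. This is at least $c\varepsilon w_L/4$ for small $\delta$.

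Finally, suppose $\varepsilon w_L>\delta$. Monotonicity in $\varepsilon$ gives

$$2\ge\sup_tD_L(t,\varepsilon)\ge\sup_tD_L(t,\delta/w_L)\ge c\delta/4.\qquad\square$$

**Proof of Theorem 4.2(iii).** Lemma B.5 applies for every $\gamma>0$. Lemma B.3 then gives the claim when $\varepsilon L^\gamma\le\delta$. Otherwise the claim follows from $D_L\le2$. □

### B.5 Temperature-uniform stability

**Proof of Theorem 4.3.** *Sufficiency.* Along a given solution, regard (14) as a linear equation with forcing $N'$. The attention matrices are row-stochastic and commute with the action of $B$. The Dyson series therefore bounds the propagator over a time interval of length $s$ by

$$e^{-\lambda s}\sum_{k\ge0}\frac{\|B^k\|s^k}{k!}\le C_\theta\,e^{-(\lambda-\max|\mu|-\theta)s}\qquad\text{for every }\theta>0.$$

The proof of Lemma B.3 now applies with $\gamma=0$ and with $N'$ in place of $N$. No constant involves $L$, $\beta$ or $T$.

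*Necessity.* We build successive blocks of tokens, each of which amplifies the preceding block at a rate close to $\max|\mu|$.

Choose $\mu$ of maximal modulus. Let $\mathbb F=\mathbb R$ if $\mu$ is real and $\mathbb F=\mathbb C$ otherwise, with $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The real invariant line or plane of $B$ for $\mu$, together with $\hat e$, spans a $V$-invariant subspace $X$. There is a real-linear map $\psi:\mathbb R^d\to\mathbb F$ whose restriction to $X$ is onto, has kernel $\mathbb R\hat e$, and satisfies $\psi V=\mu\psi$. Define $T$ by

$$x^\top Tx'=\langle\psi x,\mu\psi x'\rangle.$$

Assume that (5) holds uniformly in $L$ and $\beta$, and fix $\theta\in(0,1)$ and $t_1>0$. We use configurations in $X$ near $\hat e$, with $x_1(0)=\hat e$ and $|\psi x_\ell(0)|=\varepsilon$ for $\ell\ge2$. They remain in $X$. By (5), we can fix $\varepsilon$, independently of $L$ and $\beta$, so that all of them satisfy

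$$|\psi x_\ell(t)|\le C'\varepsilon e^{-\kappa t},\qquad|x_\ell\cdot Vm_\ell-\lambda|\le\theta.$$

Here $C'$ does not depend on $\theta$ or $t_1$. The variables $z_\ell=e^{(\lambda+\theta)t}\psi x_\ell/\varepsilon$ solve

$$\dot z_\ell=\mu\sum_{j\le\ell}a_{\ell j}z_j+c_\ell(t)z_\ell,\qquad0\le c_\ell\le2\theta.$$

They are bounded and Lipschitz on $[0,t_1]$, uniformly in $L$ and $\beta$.

The logits are $\beta\varepsilon^2e^{-2(\lambda+\theta)t}\langle z_\ell,\mu z_j\rangle$. A softmax average of at most $L$ logits is at least their maximum minus $\log L$. Hence there is $\beta_0(L)$ such that, for $\beta\ge\beta_0(L)$, $t\le t_1$ and $|z_\ell|\ge\frac12$,

$$\frac d{dt}|z_\ell|\ge\max_{j\le\ell}\Big\langle\frac{z_\ell}{|z_\ell|},\mu z_j\Big\rangle-\frac1{4t_1}.\tag{23}$$

Put $\sigma=(1-\theta)|\mu|$ and $R_k(t)=\frac34\sum_{0\le j<k}(\sigma t)^j/j!$. Say that a prefix has *order $k$* if

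$$\max_j\langle\omega,z_j(t)\rangle\ge(1-\theta)R_k(t)\qquad\text{for all unit }\omega\in\mathbb F\text{ and all }t\le t_1,$$

with the maximum taken over that prefix. The first token alone has order $0$, since $z_1\equiv0$. By (23) and continuity, every token placed anywhere after a prefix of order $k$ satisfies

$$|z_\ell(t)|\ge\tfrac34+\sigma\int_0^tR_k=R_{k+1}(t)\qquad(t\le t_1).\tag{24}$$

In particular, $z_\ell$ does not vanish on $[0,t_1]$. With its predecessors fixed, the map $z_\ell(0)\mapsto z_\ell(t)/|z_\ell(t)|$ on the unit sphere of $\mathbb F$ is homotopic to the identity, so it is onto. We can therefore make this token point in a prescribed direction at a prescribed time.

Append one such token for each point of a fine net of $[0,t_1]\times\{|\omega|=1\}$. The functions $z_\ell$ and $R_{k+1}$ are uniformly bounded and Lipschitz, and $R_{k+1}\ge\frac34$. By (24), the extended prefix thus has order $k+1$, for a net whose size $n_0$ is independent of $k$, $L$ and $\beta$.

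Given $k$, take $L=2+kn_0$ and $\beta=\beta_0(L)$, and carry out this construction $k$ times. Applying (24) to the last token gives

$$R_{k+1}(t_1)\le|z_L(t_1)|\le C'e^{(\lambda+\theta-\kappa)t_1}.$$

Let $k\to\infty$, then $t_1\to\infty$, and then $\theta\to0$. We obtain $|\mu|\le\lambda-\kappa$. □

### B.6 The logarithmic spiral

**Proof of Proposition 5.1.** Let $M(a,z)=(a,\frac{3i}{1+i}z)$. The curve $x_\ell^*$ is the normalization of $e^{tM}x_\ell^*(0)$, so it solves $\dot x=\mathsf P_x(Mx)$. Since $\ell^{-1}\sum_{j\le\ell}j^{\,i}=\ell^{\,i}/(1+i)+o(1)$, we have $V\bar x^*_\ell=Mx^*_\ell+o(1)$ as $\ell\to\infty$, uniformly in $t$.

The errors $\delta_\ell=|x_\ell-x_\ell^*|\le2$ therefore satisfy, for fixed $t$,

$$\delta_\ell(t)\le C\int_0^t\big(\delta_\ell+(\mathcal A\delta)_\ell\big)\,ds+o(1).$$

Let $\delta_\infty=\limsup_\ell\delta_\ell$. Averaging does not increase a limit superior, so Fatou's lemma gives $\delta_\infty(t)\le2C\int_0^t\delta_\infty$. By Grönwall's inequality, $\delta_\infty\equiv0$. □
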